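# THE SHARP THRESHOLD FOR OPTIMAL TIGHTNESS OF THE UPPER COMPENSATED CONVEX TRANSFORM OF MAXIMUM-LIKE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F(x)=\max_{y\in K}\langle x,y\rangle$, where $K$ is a finite subset of the unit sphere of $\mathbb R^n$. The quadratic upper compensated convex transform $C^u_{2,\lambda}(F)$ has a $2\lambda$-Lipschitz gradient and agrees with $F$ on most of a large ball $B(0,R)$. We determine how far this tightness can be improved when $r=2\lambda R\ge2$. Above a threshold $r=n/(\log n+O(1))$, the transform has a contact set of the largest possible volume, for every $K$, among all functions with Hessian at most $2\lambda I$. Below the threshold it is beaten, for some $K$, by convex $C^{1,1}$-approximations with the same bounds on the error and the derivatives. The largest factor that can be gained, over all $K$, is then $\exp\big(\Theta((n/r-\log n)^2/n)\big)$. For the maximum function $\max_i x_i$ and $r=\sqrt n/s$ with $s>0$ fixed, the largest factor tends to $e^{s^2}$ as $n\to\infty$.

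*2020 Mathematics Subject Classification.* 52A41, 52A40, 26B25, 49J52, 90C25.

*Key words and phrases.* Maximum function, upper compensated convex transform, tight approximation, contact set, semiconcave function, convex envelope, sharp threshold.

## 1. Introduction

This paper concerns the size of the set on which a smooth approximation of a maximum-like function can be exact. Let $n\ge2$, let $K\subset S^{n-1}$ be a finite set with $m\ge2$ points, and let
$$F(x)=\max\{\langle x,y\rangle:\ y\in K\}.$$
The standard basis $K_n=\{e_1,\dots,e_n\}$ gives the maximum function $f_n(x)=\max_ix_i$. The quadratic upper compensated convex transform, introduced by Zhang [13], is
$$C^u_{2,\lambda}(F)=\lambda|x|^2-C(\lambda|x|^2-F),\qquad\lambda>0,$$
where $C(\cdot)$ denotes the convex envelope of a function or the convex hull of a set. By [14, Theorem 1.1],
$$C^u_{2,\lambda}(F)(x)=\lambda|x|^2-\lambda\operatorname{dist}^2\Big(x,\,C\Big(\frac K{2\lambda}\Big)\Big)+\frac1{4\lambda},\tag{1}$$
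and $g=C^u_{2,\lambda}(F)$ is a convex function satisfying
$$|g-F|\le\frac1\lambda,\qquad|Dg|\le1,\qquad|Dg(x)-Dg(x')|\le2\lambda|x-x'|\quad\text{on }\mathbb R^n.\tag{2}$$
Unlike entropic smoothing, this approximation is *tight*. By [14, Theorem 1.1(iv)], for $R>1/\lambda$ it differs from $F$ on at most a proportion $C(m,n)/(\lambda R)$ of the open ball $B(0,R)$. We ask whether another function with the same curvature bound can be tighter, and by how much.

Call $g:B(0,R)\to\mathbb R$ *admissible* if $\lambda|x|^2-g$ is convex. Every function with a $2\lambda$-Lipschitz gradient is admissible, whether or not it is convex or close to $F$. We call $\{x\in B(0,R):g(x)=F(x)\}$ the *contact set* of $g$ and denote its Lebesgue measure by $V(g)$.

If $\lambda|x|^2-g$ is convex and $g\ge F$ on all of $\mathbb R^n$, then $F\le C^u_{2,\lambda}(F)\le g$, so nothing can be gained. Once $g$ may cross $F$, there is no inclusion between the contact sets. For example, the linear function $\langle x,y\rangle$ with $y\in K$ is exact on the whole Voronoi cell of $y$, whereas the transform gives up a layer along its boundary. Our main result is the following, where $a_+=\max\{a,0\}$.

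**Theorem 1.1.** *There is an absolute constant $C_0\ge2$ with the following property. Let $n\ge2$ and $\lambda,R>0$, suppose that $r=2\lambda R\ge2$, and put*
$$\Delta=\frac nr-\log n .$$

(i) **Exact optimality.** *Suppose that*
$$n+r\ge C_0e^{n/r}.\tag{3}$$
*Then for every finite $K\subset S^{n-1}$ and every admissible $g$,*
$$V(g)\le V\big(C^u_{2,\lambda}(F)\big).$$
*Equality holds only if the two contact sets differ by a null set.*

(ii) **Upper bound for the gain.** *For every finite $K\subset S^{n-1}$ and every admissible $g$,*
$$V(g)\le\exp\Big(\frac{C_0(1+\Delta_+)^2}{n}\Big)\,V\big(C^u_{2,\lambda}(F)\big).$$

(iii) **Tighter approximations.** *If $\Delta\ge50$, there are a finite $K\subset S^{n-1}$ and a convex $g\in C^{1,1}(\mathbb R^n)$ satisfying (2) such that*
$$V(g)\ge\exp\Big(\frac{\Delta^2}{640\,n}\Big)\,V\big(C^u_{2,\lambda}(F)\big).$$

Condition (3) involves neither the number of points of $K$ nor their separation. It holds in every dimension when $r\ge C_0n$, and it holds whenever $\Delta\le-\log C_0$.

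Let $\Gamma(K,r)$ be the supremum of $V(g)/V(C^u_{2,\lambda}(F))$ over admissible $g$. By scaling, it depends on $\lambda$ and $R$ only through $r$. Put $\Gamma_n(r)=\sup_K\Gamma(K,r)$. For $r\ge2$ the theorem gives
$$\Gamma_n(r)=1\ \text{ if }\Delta\le-\log C_0,\qquad\quad\log\Gamma_n(r)\asymp\frac{\Delta^2}{n}\ \text{ if }\Delta\ge50,$$
where $\asymp$ means equality up to absolute constant factors. Thus optimality for all $K$ is lost at $2\lambda R=n/(\log n+O(1))$. Optimality up to a bounded factor persists down to the scale $\lambda R\asymp\sqrt n$ and no further.

For an individual set $K$ the threshold may be lower, and we do not determine it for $K_n$. We do show that $\Gamma(K_n,\sqrt n/s)\to e^{s^2}$ for each fixed $s>0$ (Theorem 3.3). Hence the transform can be beaten by an arbitrarily large factor for the maximum function itself.

The theorem also has a formulation for squared-distance functions. Take $\lambda=1/2$ and $\phi=|x|^2+1-2g$. Then $g$ is admissible exactly when $\phi$ is convex, and $g(x)=F(x)$ exactly when $\phi(x)=\operatorname{dist}^2(x,K)$. So, under (3), *no convex function agrees with $\operatorname{dist}^2(x,K)$ on a larger part of $B(0,r)$ than its convex envelope does*. For $\Delta\ge50$ this fails for some $K$.

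Tightness was studied further by Zhang, Crooks and Orlando. They located the contact set for squared-distance functions in terms of the medial axis [15]. For locally semiconvex functions with linear modulus, they proved that each Alexandrov point is a contact point for large $\lambda$ [16]. Azagra and Hajłasz [2] showed that, on a set of finite measure, a convex function agrees with a convex $C^{1,1}$ function outside an arbitrarily small subset. A geometric proof, based on an argument of McMullen [8], is given in [1]. Sharp bounds for the set near which the gradient of a convex Lipschitz function oscillates appear in [4].

The closest extremal result that we know is due to Samakhoana and Grimmer [12]. They characterize the convex smoothings of a sublinear function that minimize the *uniform error* for a given Lipschitz constant of the gradient. We know of no published result identifying a contact set of largest volume, or showing that the upper transform ceases to provide one at a threshold.

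Our first step is to translate the pieces of a contact set towards each other without overlap. Mirzakhani and Vondrák [9] used this device to prove that the Voronoi partition of a regular simplex has the least interface among Sperner-admissible partitions. In their problem the translated pieces stay inside a smaller simplex, which finishes the proof. Here the pieces of a competitor can protrude from the body filled by the pieces of the transform. The main work is to show that every protrusion forces gaps inside that body, and to compare the two volumes with the correct dependence on $n$.

The plan of the paper is as follows. In Section 2 we prove parts (i) and (ii) of Theorem 1.1. In Section 3 we prove part (iii), treat the maximum function, and give an explicit example that identifies the leading constant of $\log\Gamma_n(r)$ when $1\ll r\ll\sqrt{n/\log n}$.

## 2. Upper bounds for contact sets of maximum-like functions

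We begin with some notation. Replacing $g$ by $2\lambda g(x/(2\lambda))$ leaves $F$ unchanged, so from now on
$$\lambda=\tfrac12,\qquad R=r\ge2,\qquad U=C^u_{2,1/2}(F),\qquad t=\frac nr .$$
The letter $C$ without an argument denotes a positive absolute constant, which may change from line to line. Let $\sigma$ be the uniform probability measure on $S^{n-1}$ and $\kappa_n$ the volume of the unit ball.

For $y\in K$ let $N_y=\{x:\langle x,y\rangle=F(x)\}$. These closed convex cones cover $\mathbb R^n$ and overlap in null sets. The cone $N_y$ contains $y$ in its interior and does not contain $-y$. Define
$$\Omega=\bigcap_{y\in K}B(-y,r)=\{u:\ |u|^2+2F(u)+1<r^2\}.$$
For $|p|\le1$ let $\rho(p)=\sqrt{r^2-1+p^2}-p$ be the positive root of $\rho^2+2p\rho=r^2-1$. Then
$$r-1\le\rho(p)\le r-p,\qquad(\log\rho)'(p)=-\frac1{\sqrt{r^2-1+p^2}}.\tag{4}$$

We need three lemmas. The first is elementary. It rests on the usual decomposition of an intersection of balls into farthest-point Voronoi cells; see, for example, [3].

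**Lemma 2.1.** *We have $\{U=F\}=\bigcup_{y\in K}(y+N_y)$ and*
$$V(U)=\operatorname{meas}(\Omega)=\kappa_n\int_{S^{n-1}}\rho(F(\theta))^n\,d\sigma(\theta).\tag{5}$$

**Lemma 2.2.** *Let $g$ be admissible. There are compact, possibly empty, sets $X_z$, $z\in K$, such that the following statements hold with $X=\bigcup_zX_z$ and $G=\mathbb R^n\setminus X$.*

(i) $V(g)\le\operatorname{meas}(X)=V(U)+\operatorname{meas}(X\setminus\Omega)-\operatorname{meas}(\Omega\cap G)$.

(ii) *If $u\in X_z$, then $|u+z|\le r$ and $\langle y-z,u\rangle\le1-\langle y,z\rangle$ for all $y\in K$.*

(iii) *If $u\in X_z$ and $u+s^*e\in X_{z'}$, where $e\in\mathbb R^n$ and $s^*\ge0$, then*
$$\langle z'-z,u\rangle\le|e|^2\int_0^{s^*}s\,\mathbf 1_G(u+se)\,ds.\tag{6}$$

(iv) $\displaystyle V(g)\le\exp\Big(\frac{n\operatorname{diam}^2(K)}{2r(r-1)}\Big)V(U)\le e^{4t^2/n}\,V(U)$.

In view of Lemma 2.2(i), we must compare the gain $X\setminus\Omega$ with the loss $\Omega\cap G$. We do so in planar sectors.

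Fix $y\in K$ and a unit vector $\omega\perp y$. The cone $N_y$ meets the open half-plane $\mathbb Ry+(0,\infty)\omega$ in a sector
$$Q=\{\tau y+bw:\ \tau\ge0,\ b>0\},$$
where $w$ is a unit vector and $c=\langle y,w\rangle\in(-1,1)$. We use $(\tau,b)$ as coordinates and give $Q$ the measure $d\mu=b^{n-2}\,d\tau\,db$. For $E\subset\mathbb R^n$ we write $\mu(E)=\mu(E\cap Q)$.

In cylindrical coordinates about $y$, Lebesgue measure on $N_y$ is $(1-c^2)^{(n-1)/2}\,d\mu\,d\omega$. Here $c$ depends on $\omega$, and $d\omega$ is counting measure if $n=2$. Consequently, a linear inequality between $\mu$-measures that holds in every sector, with the same coefficients, also holds for Lebesgue measure.

**Lemma 2.3.** *There is an absolute constant $C_1\ge e^5$ with the following property. Suppose that*
$$r\ge200(1+t)^2.\tag{7}$$
*In any sector put $P=\mu(X\setminus\Omega)$, $L=\mu(\Omega\cap G)$ and $\gamma=\min\{1-c,\frac12\}$. Then*
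$$P\le C_1\,\frac{e^{t-t\gamma/2}}{n+r}\,L.\tag{8}$$
*If $c\ge\frac12$, then also, for every $a\in[0,1]$,*
$$P\le C_1(1+t\gamma)\Big(\frac ar\,\mu(\Omega)+\frac{e^{t-ta}}n\,L\Big).\tag{9}$$

*Proof of Lemma 2.1.* Since $K\subset S^{n-1}$, formula (1) gives
$$2(U-F)(x)=\operatorname{dist}^2(x,K)-\operatorname{dist}^2(x,C(K)).$$
This vanishes exactly when the projection of $x$ onto $C(K)$ is a point $y\in K$, that is, when $x-y\in N_y$. The sets $y+N_y$ are disjoint, and $\{u\in N_y:|u+y|<r\}=N_y\cap\Omega$. Hence $V(U)=\operatorname{meas}(\Omega)$. The radial function of $\Omega$ is $\rho(F(\theta))$, which gives (5). □

*Proof of Lemma 2.2.* The function $g-F$ is locally Lipschitz, so its gradient vanishes almost everywhere on its zero set [5]. Up to a null set, the contact set is therefore the union of the sets
$$A_z=\{x\in B(0,r)\cap N_z:\ g(x)=\langle z,x\rangle,\ Dg(x)\text{ exists and equals }z\}.$$
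Let $X_z$ be the closure of $A_z-z$. If $u\in X_z$, then $|u+z|\le r$ and $u+z\in N_z$. This is (ii).

Let $x=u+z\in A_z$ and $x'=v+z'\in A_{z'}$. Admissibility gives
$$g(x')\le g(x)+\langle z,x'-x\rangle+\tfrac12|x'-x|^2,$$
that is, $\langle z'-z,x'\rangle\le\frac12|x'-x|^2$. Expand both sides and use $\langle z'-z,z'\rangle=\frac12|z'-z|^2$. After passing to closures we obtain
$$\langle z'-z,u\rangle\le\tfrac12|u-v|^2,\qquad u\in X_z,\ v\in X_{z'}.\tag{10}$$
Taking $u=v$ and exchanging $z$ and $z'$ shows that $X_z\cap X_{z'}\subset(z-z')^\perp$. The sets $X_z$ thus overlap in null sets, and (i) follows from (5).

For (iii) we use a sup-convolution of the kind employed in [6]. Let
$$h(v)=\max_{y:\,X_y\ne\emptyset}\Big(\langle y,v\rangle-\tfrac12\operatorname{dist}^2(v,X_y)\Big).$$
The function $h(v)+\frac12|v|^2$ is a supremum of affine functions, so it is convex. By (10), $h=\langle y,\cdot\rangle$ on $X_y$.

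The case $s^*=0$ of (iii) follows from (10). For $s^*>0$ put $H(s)=h(u+se)-\langle z',u+se\rangle$. The distribution $H''$ is a measure whose singular part is non-negative and whose density is at least $-|e|^2$. On each set $\{s:u+se\in X_y\}$ the function $H$ agrees with an affine function. Thus $H'$ is almost everywhere constant on that set, and the density of $H''$ vanishes almost everywhere on it. It follows that
$$H''\ge-|e|^2\,\mathbf 1_G(u+se)\,ds .$$
Moreover $H(s^*)=0$ and $H(s)\ge-\frac12|e|^2(s-s^*)^2$, so the left derivative satisfies $H'_-(s^*)\le0$. Integration by parts gives
$$H(0)=H(s^*)-s^*H'_-(s^*)+\int_{(0,s^*)}s\,H''(ds)\ge-|e|^2\int_0^{s^*}s\,\mathbf 1_G(u+se)\,ds.$$
Since $H(0)=\langle z-z',u\rangle$, this proves (iii).

Finally, if $u\in X_z\cap N_y$, then (ii) gives
$$|u|^2+2F(u)+1=|u+z|^2+2\langle y-z,u\rangle\le r^2+\operatorname{diam}^2(K).$$
So $X$ lies in the closure of the set obtained from $\Omega$ by increasing $r^2$ by $\operatorname{diam}^2(K)$. For fixed $p$,
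$$\frac{\partial\log\rho}{\partial(r^2)}=\frac1{\rho^2+r^2-1}\le\frac1{2r(r-1)},$$
and the last bound decreases in $r$. Together with (5) and (i), this proves the first inequality in (iv). The second follows from $\operatorname{diam}(K)\le2$ and $r\ge2$. □

*Proof of Lemma 2.3.* Put
$$\ell=\frac1{1+t},\qquad\eta=1-c+\ell .$$
Then $t\ell\le1$, $\eta\le3$ and $\ell/r=1/(n+r)$. Assumption (7) says that $r\ell^2\ge200$.

**Step 1. The position of the gain.** For $u=(\tau,b)\in Q$ let $\hat b=b+c(1+\tau)$ and
$$q(u)=|u+y|^2=\hat b^2+(1-c^2)(1+\tau)^2.$$
Then $\Omega\cap Q=\{q<r^2\}$. Consider the strip
$$T=\{0\le\tau\le2,\ |\hat b-r|\le3\ell\}.$$
On $T$ we have $|b-r|\le6$, so $T\subset Q$, and
$$(n-2)\log\frac br=-tc(1+\tau)+O\Big(t\ell+\frac{1+t}r\Big).$$
Hence, with $W=r^{n-2}e^{-tc}$,
$$C^{-1}We^{-tc\tau}\le b^{n-2}\le CWe^{-tc\tau}\qquad\text{on }T.\tag{11}$$
The set $\{0\le\tau\le\ell,\ r-2\ell\le\hat b\le r-\ell\}$ lies in $T$ and has area $\ell^2$ in the $(\tau,b)$-plane. On it $q\le(r-\ell)^2+4<r^2$. Therefore
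$$\ell^2W\le C\mu(\Omega).\tag{12}$$

For $z\in K\setminus\{y\}$ put $\alpha_z=1-\langle y,z\rangle\in(0,2]$ and $\beta_z=\langle y-z,w\rangle\ge0$. Lemma 2.2(ii) reads
$$\langle y-z,u\rangle=\tau\alpha_z+b\beta_z\le\alpha_z\qquad\text{for }u=(\tau,b)\in X_z\cap Q.\tag{13}$$

Now fix $u=(\tau,b)\in X\cap Q$ with $q(u)=r^2+2\delta$ and $\delta>0$. Such points make up the gain, apart from a $\mu$-null set. Choose $z$ with $u\in X_z$. Since $|u+z|\le r$ and $q(u)=|u+z|^2+2\langle y-z,u\rangle$, we have $z\ne y$ and
$$\delta\le\langle y-z,u\rangle\le2,\qquad\tau\le1.\tag{14}$$
It follows that $|\hat b^2-r^2|\le4$ and $\hat b>-2$. Thus $\hat b>0$ and $|\hat b-r|\le4/r\le\ell$. Our aim is to bound $\delta$ in terms of $\tau$ and $L$.

**Step 2. Gaps on one segment.** For $\xi\in[\ell/2,\ell]$ let $e=y-(c+\xi)w$. Then $|e|^2=1-c^2+\xi^2\le2\eta$. Consider the segment
$$u+se=(\tau+s,\ b-(c+\xi)s),\qquad0\le s\le s_1:=1+\ell-\tau\le2.$$
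Along it $\hat b$ decreases by $\xi s$, so the segment stays in $T$. Also
$$q(u+se)-q(u)=s\big(-2\hat b\xi+\xi^2s+(1-c^2)(2+2\tau+s)\big)\le-s(r\ell-9)\le-\frac{sr\ell}2 .$$
Consequently
$$u+se\in\Omega\qquad\text{whenever }\ s_0:=\frac{4\delta}{r\ell}<s\le s_1.\tag{15}$$

Let $J=\int_0^{s_1}s\,\mathbf 1_G(u+se)\,ds$. We claim that
$$\delta\le66\,\eta\,(1+\tau/\ell)^2J.\tag{16}$$
Let $s^*$ be the largest $s\in[0,s_1]$ for which $u+se\in X$, and let $u+s^*e=(\tau+s^*,b^*)\in X_{z'}$. By (14) and (6),
$$\delta\le\langle y-z',u\rangle+2\eta J.\tag{17}$$
This proves the claim if $z'=y$.

Otherwise write $\alpha=\alpha_{z'}$ and $\beta=\beta_{z'}$. Applying (13) at $u+s^*e$ gives
$$0\le b^*\beta\le(1-\tau-s^*)\alpha .$$
In particular $s_1-s^*\ge\ell$ and $\beta\le\alpha/2$. By the Cauchy–Schwarz inequality,
$$\frac\alpha2\le\alpha-\beta=\langle y-z',y-w\rangle\le2\sqrt{\alpha(1-c)},$$
so $\alpha\le16\eta$. Since $b\le2b^*$, we obtain
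$$\langle y-z',u\rangle=\tau\alpha+b\beta\le\alpha\big(\tau+2(s_1-s^*)\big)\le32\eta\,(1+\tau/\ell)(s_1-s^*).$$
The part of the segment after $s^*$ lies in $G$, so $J\ge\frac12s_1(s_1-s^*)$. Furthermore $s_1(1+\tau/\ell)\ge(1-\tau)+\tau=1$. Hence $s_1-s^*\le2(1+\tau/\ell)J$, and (16) follows from (17).

**Step 3. Averaging over the segments.** Let $a\in[0,1]$. We have
$$J\le\frac{s_0^2}2+2a+\int_{s_0<s<s_1-a}s\,\mathbf 1_G(u+se)\,ds.$$
Since $\delta\le2$ and $1+\tau/\ell\le2/\ell$, the first term contributes to the right-hand side of (16) at most
$$66\cdot3\cdot\frac4{\ell^2}\cdot\frac{16\,\delta}{r^2\ell^2}\le\frac\delta2 .$$
We absorb it into the left-hand side.

Next we average over $\xi\in[\ell/2,\ell]$. For $s>0$ the map $(s,\xi)\mapsto(\tau+s,\,b-(c+\xi)s)$ is injective. Its Jacobian has absolute value $s$, which is exactly the weight in $J$. The average of the last integral is therefore $2/\ell$ times the area of the part of $G$ covered by $s_0<s<s_1-a$.

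By (15) this part lies in $\Omega\cap G$. By (11) and $t\ell\le1$, the density of $\mu$ on it is at least $C^{-1}We^{-tc\tau-tc_+(1-a-\tau)}$. We conclude that $\delta\le\bar\delta(\tau)$, where
$$\bar\delta(\tau)=C\eta\,(1+\tau/\ell)^2\Big(a+\frac L{\ell W}\,e^{tc\tau+tc_+(1-a-\tau)}\Big).$$

**Step 4. Integration.** For fixed $\tau\in[0,1]$, the points considered in Step 1 lie in $T$ and satisfy $\hat b\ge r-1$ and $r^2<q\le r^2+2\bar\delta(\tau)$. As $\partial q/\partial b=2\hat b$, their $b$-coordinates form a set of length at most $2\bar\delta(\tau)/r$. Using (11) again, we get
$$P\le\frac{C\eta}r\int_0^1(1+\tau/\ell)^2\Big(aWe^{-tc\tau}+\frac L\ell\,e^{tc_+(1-a-\tau)}\Big)d\tau.\tag{18}$$

If $c<\frac12$, take $a=0$. Then
$$P\le\frac C{r\ell^3}\,e^{t/2}L\le\frac{C\ell}r\,e^{3t/4}L,$$
which is (8) because $\gamma=\frac12$.

If $c\ge\frac12$, then $e^{-tc\tau}\le e^{1/2}e^{-\tau/(2\ell)}$ on $[0,1]$. Thus $\int_0^1(1+\tau/\ell)^2e^{-tc\tau}d\tau\le C\ell$, and (18) becomes
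$$P\le\frac{C\eta}r\big(a\ell W+e^{tc(1-a)}L\big).$$
In this case $c=1-\gamma$ and $\eta\le\ell(2+t\gamma)\le2\ell e^{t\gamma/2}$. Taking $a=0$ gives (8). For general $a$, the bounds $\eta\le2\ell(1+t\gamma)$ and $c\le1$, together with (12), give (9). □

*Proof of Theorem 1.1(i).* Take $C_0\ge2C_1$ so large that $C_0e^t\ge200(1+t)^3$ for all $t\ge0$. Condition (3) says that $r(1+t)\ge C_0e^t$, so it implies (7). By (8), $P\le L/2$ in every sector. Hence $\operatorname{meas}(X\setminus\Omega)\le\frac12\operatorname{meas}(\Omega\cap G)$, and Lemma 2.2(i) gives
$$V(g)\le V(U)-\tfrac12\operatorname{meas}(\Omega\cap G).$$

Suppose that $V(g)=V(U)$. Then the open set $\Omega\cap G$ is empty and $X\setminus\Omega$ is null. For each $y\in K$ the point $2y$ lies in $\Omega$, since $r>3$. It therefore lies in $X$, and Lemma 2.2(ii) forces $2y\in X_y$.

Let $u\in X_z\cap\Omega$. The segment from $u$ to $2y$ lies in the convex set $\Omega$, so (6) gives $\langle y-z,u\rangle\le0$. This holds for all $y\in K$, that is, $u\in N_z$. Thus $A_z\subset z+N_z$ up to a null set. By Lemma 2.1 the contact set of $g$ is contained, up to a null set, in that of $U$. The two sets have equal measure, which proves the assertion. □

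*Proof of Theorem 1.1(ii).* Let $M=\Delta_++\log C_1\ge5$, so that $C_1e^t/n\le e^M$. It suffices to prove that $V(g)\le e^{CM^2/n}V(U)$ and then to enlarge $C_0$. If $t\le4M$, this follows from Lemma 2.2(iv).

Suppose that $t>4M$. Then $t>20$ and $\log n=t-\Delta>3t/4$. Hence $r=n/t>e^{3t/4}/t\ge200(1+t)^2$, and Lemma 2.3 applies.

In a sector with $t\gamma\ge2M$, inequality (8) gives $P\le L$. In any other sector $t\gamma<2M<t/2$, so $c>\frac12$, and we use (9) with $a=3M/t$. The coefficient of $L$ is then at most $(1+2M)e^{-2M}\le1$. Thus, in every sector,
$$P-L\le C_1(1+2M)\frac{3M}n\,\mu(\Omega)\le\frac{9C_1M^2}n\,\mu(\Omega).$$
Integrating over the sectors and using Lemma 2.2(i), we obtain $V(g)\le(1+9C_1M^2/n)V(U)$. □

## 3. $C^{1,1}$-approximations with larger contact sets

We keep the normalization of Section 2. To beat the upper transform, we give up contact in some of the cones $N_y$ and use the freed room for the others. For a non-empty $S\subset K$ let $F_S(x)=\max_{z\in S}\langle x,z\rangle$, and define
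$$h_S=\max\{F_S,\,F-2\},\qquad g_S(x)=\frac12+\min_{u\in\mathbb R^n}\Big(h_S(u)+\frac12|x-u|^2\Big).\tag{19}$$
For almost every $\theta\in S^{n-1}$ there is a unique $z\in S$ with $\langle\theta,z\rangle=F_S(\theta)$. We call such a direction *good* if
$$\rho(F_S(\theta))\,\theta+z\in N_z,$$
where $N_z$ still denotes the cone defined by the whole set $K$.

We need two further lemmas. The second is a standard estimate for the measure $v(p)=\sigma\{z:z_1>p\}$ of a spherical cap.

**Lemma 3.1.** *The function $g_S$ is convex and satisfies (2) with $\lambda=\frac12$. If $z\in S$, $\langle z,u\rangle=F_S(u)$ and $u+z\in N_z$, then $g_S(u+z)=F(u+z)$. Consequently*
$$V(g_S)\ge\kappa_n\int_{\{\theta\ \mathrm{good}\}}\rho(F_S(\theta))^n\,d\sigma(\theta).\tag{20}$$

**Lemma 3.2.** *For $n\ge3$ and $0<p<1$,*
$$\frac{1-p^2}{n-1}\le\frac{v(p)}{|v'(p)|}\le\frac{1-p^2}{(n-1)p}.\tag{21}$$
*In particular, $v(p)(1-p^2)^{-(n-1)/2}$ is non-increasing on $(0,1)$.*

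*Proof of Lemma 3.1.* The function $h_S$ is convex and $1$-Lipschitz, and $g_S-\frac12$ is its Moreau envelope [10]. This envelope is convex and $1$-Lipschitz, has a $1$-Lipschitz gradient, and lies between $h_S-\frac12$ and $h_S$. Hence $F-2\le g_S\le F+\frac12$, and (2) holds.

Let $u$ and $z$ be as stated. From $u+z\in N_z$ we get $F(u)-\langle z,u\rangle\le2$, so $h_S(u)=\langle z,u\rangle$. As $h_S\ge\langle z,\cdot\rangle$ everywhere, $z$ is a subgradient of $h_S$ at $u$. Therefore $u$ is the minimizer in (19) for $x=u+z$, and
$$g_S(x)=\langle z,u\rangle+1=\langle z,x\rangle=F(x).$$

If $\theta$ is good, then by convexity $s\theta+z\in N_z\cap B(0,r)$ for $0\le s<\rho(F_S(\theta))$. All these points are contact points. Those arising from different $z$ lie in different cones, so integration in polar coordinates gives (20). □

*Proof of Lemma 3.2.* The function $v(p)$ is a constant multiple of $\int_p^1(1-s^2)^{(n-3)/2}ds$. Inserting the factors $s\le1\le s/p$ under the integral gives (21). The last assertion follows from the upper bound in (21) by logarithmic differentiation. □

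*Proof of Theorem 1.1(iii).* We choose the slopes at random and compute one direction at a time, in the spirit of Nazarov's construction of convex sets with large Gaussian perimeter [11].

Since $50\le\Delta\le t\le n/2$, we have $n\ge100$. Put
$$p_0=1-\frac\Delta{8t},\qquad p_1=1-\frac\Delta{4t}\ge\frac34,\qquad\nu=\frac1{v(p_0)},\qquad x_0=e^{n/8}.$$
By Lemma 3.2,
$$\nu\,v(p_1)\ge\Big(\frac{1-p_1^2}{1-p_0^2}\Big)^{(n-1)/2}\ge\Big(\frac74\Big)^{(n-1)/2}\ge e^{n/4}\ge e^{\Delta/4}x_0.\tag{22}$$

Let $S$ and $S'$ be independent Poisson point processes on $S^{n-1}$ with intensities $e^{-\Delta/4}\nu\sigma$ and $(1-e^{-\Delta/4})\nu\sigma$. Then $K=S\cup S'$ is a Poisson process with intensity $\nu\sigma$, and it is almost surely finite. Let $I_K$ and $I_S$ be the integrals in (5) and (20), each divided by $\rho(p_0)^n$. We set $I_K=0$ if $K=\emptyset$, and $I_S=0$ if $S=\emptyset$. We shall compare their expectations.

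Define $\psi$ on $(0,\infty)$ by
$$\psi(\nu v(p))=\Big(\frac{\rho(p)}{\rho(p_0)}\Big)^n\quad(-1<p<1),\qquad\psi=0\ \text{ on }[\nu,\infty).$$
It is increasing on $(0,\nu)$, with $\psi(1)=1$, and $\psi\le3^n$ by (4). At $x=\nu v(p)$,
$$\frac{d\log\psi}{d\log x}=\frac n{\sqrt{r^2-1+p^2}}\cdot\frac{v(p)}{|v'(p)|}.$$
For $p_1\le p\le p_0$, (21) shows that this lies between $(1-p_0)/r=\Delta/(8n)$ and $1$. Put $\zeta=\Delta^2/(32n)$. In view of (22),
$$\begin{aligned}&\psi(x)\le\max\{1,x\},\quad\psi(e^{\Delta/4}x)\ge\psi(x)&&\text{for }0<x\le x_0,\\&\psi(e^{\Delta/4}x)\ge e^\zeta\psi(x)&&\text{for }1\le x\le x_0.\end{aligned}\tag{23}$$

For fixed $\theta$, the variable $\nu v(F(\theta))$ has density $e^{-x}$ on $(0,\nu)$. The remaining probability corresponds to $K=\emptyset$. Since $3^ne^{-x_0}\le1/n$,
$$\mathbb EI_K=\int_0^\infty\psi(x)e^{-x}dx\le\int_0^{x_0}\psi(x)e^{-x}dx+\frac1n\le2.\tag{24}$$

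Next we estimate the probability that $\theta$ is not good. Condition on $S\neq\emptyset$, and write
$$p=F_S(\theta)=\langle\theta,z\rangle,\qquad x=e^{-\Delta/4}\nu v(p),\qquad z\in S.$$
Suppose that $x\le x_0$, so that $p\ge p_1$ by (22). The point $\bar x=\rho(p)\theta+z$ has norm $r$, and $z$ maximizes $\langle\bar x,\cdot\rangle$ over $S$. Thus $\theta$ fails to be good only if $S'$ meets the cap $\{z':\langle\bar x,z'\rangle>\langle\bar x,z\rangle\}$. This cap has measure $v(p')$, where
$$p'=\frac{\rho(p)p+1}r\ge p,\qquad\sqrt{1-p'^2}=\frac{\rho(p)}r\sqrt{1-p^2}.$$
By Lemma 3.2 and (4),
$$v(p')\le v(p)\Big(1-\frac pr\Big)^{n-1}\le2v(p)e^{-tp_1}.$$
Given $S$, the probability that $\theta$ is not good is therefore at most
$$\nu v(p')\le2x\,e^{\Delta/4-tp_1}=\frac{2x}n\,e^{-\Delta/2}\le\frac{2x}n.$$

Without the conditioning, $x$ has density $e^{-x}$ on $(0,x_0)$. Using (23) and (24), we find
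$$\begin{aligned}\mathbb EI_S&\ge\int_0^{x_0}\psi(e^{\Delta/4}x)\Big(1-\frac{2x}n\Big)_+e^{-x}dx\\&\ge\int_0^{x_0}\psi(x)e^{-x}dx-\frac2n\int_0^\infty(x+x^2)e^{-x}dx+(e^\zeta-1)\Big(1-\frac4n\Big)\int_1^2e^{-x}dx\\&\ge\mathbb EI_K-\frac7n+\frac{e^\zeta-1}5.\end{aligned}$$
As $\Delta\ge50$, we have $\zeta>70/n$. By (24) and the convexity of the exponential,
$$\mathbb EI_S>\mathbb EI_K+\frac{e^\zeta-1}{10}\ge\Big(1+\frac{e^\zeta-1}{20}\Big)\mathbb EI_K\ge e^{\zeta/20}\,\mathbb EI_K.$$

Hence some outcome satisfies $I_S>e^{\zeta/20}I_K$. For this outcome $S\ne\emptyset$ and $S\ne K$, so $K$ has at least two points. Lemmas 2.1 and 3.1 give $V(g_S)>e^{\Delta^2/(640n)}V(U)$. □

For the maximum function no random choice is needed, and we can find the limiting gain exactly. It is enough to keep contact in $o(n)$ of the $n$ cones.

**Theorem 3.3.** *Let $F=f_n$, fix $s>0$, and let $r=\sqrt n/s$. Then*
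$$\lim_{n\to\infty}\Gamma(K_n,r)=e^{s^2}.$$
*The limit is attained along convex functions $g_S$ satisfying (2), with $S=\{e_1,\dots,e_k\}$ and $k=o(n)$.*

*Proof of Theorem 3.3.* Since $\operatorname{diam}^2(K_n)=2$, Lemma 2.2(iv) gives
$$\log\Gamma(K_n,r)\le\frac n{r(r-1)}\longrightarrow s^2 .$$

For the opposite inequality fix $0<s'<s$. Let $a_n=\sqrt{2\log n}$ and $k=\lfloor\exp((a_n-s')^2/2)\rfloor=o(n)$. For $\theta$ distributed according to $\sigma$, put
$$Y=\sqrt n\max_{i\le n}\theta_i,\qquad Y'=\sqrt n\max_{i\le k}\theta_i.$$
Write $\theta=Z/|Z|$ with $Z$ a standard Gaussian vector. We use the classical facts that $\max_{i\le j}Z_i-\sqrt{2\log j}\to0$ in probability and that $|Z|-\sqrt n$ is bounded in probability. They give
$$Y-a_n\to0,\qquad Y'-a_n\to-s'\qquad\text{in probability}.\tag{25}$$

Apart from a null set, a direction is good exactly when $\rho(F_S(\theta))(Y-Y')\le\sqrt n$. Since $\rho/\sqrt n\to1/s$ uniformly and $s'<s$, this has probability tending to $1$.

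By (4), uniformly for $|p|\le1$,
$$n\log\frac{\rho(p)}{\rho(0)}=-\frac{np}r+O\Big(\frac n{r^3}\Big)=-s\sqrt n\,p+o(1).$$
Thus (5) and (20) yield
$$\frac{V(g_S)}{V(U)}\ge(1-o(1))\,\frac{\mathbb E\big[e^{-s(Y'-a_n)}\mathbf 1_{\{\theta\text{ good}\}}\big]}{\mathbb E\,e^{-s(Y-a_n)}}.$$
By (25), the numerator has lower limit at least $e^{ss'}$.

The function $f_n$ is $1$-Lipschitz, so Lévy's concentration inequality [7] gives $\mathbb P(|Y-\operatorname{med}Y|>x)\le Ce^{-x^2/C}$ for $x>0$. By (25), $\operatorname{med}Y=a_n+o(1)$. The variables $e^{-s(Y-a_n)}$ are therefore uniformly integrable, and the denominator tends to $1$. Letting $s'$ increase to $s$ sufficiently slowly with $n$ completes the proof. □

We end with an explicit example in which a single cone suffices. It shows that the constant in Lemma 2.2(iv) is asymptotically sharp also for sets of diameter close to $2$.

**Example 3.4.** Let $\varphi=2/r$ and $K=\{e_1\}\cup\Lambda$, where $\Lambda$ is a finite subset of the sphere
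$$\Sigma=\{y\in S^{n-1}:\ y_1=-\cos2\varphi\}.$$
Take $S=\{e_1\}$. By Lemma 3.1, $g_S=F$ on $N_{e_1}$. This cone contains all vectors whose angle with $e_1$ is at most $\pi/2-\varphi$. Hence
$$V(g_S)\ge\frac{\kappa_{n-1}}n\,(r\cos\varphi)^{n-1}\,r\sin\varphi .$$

If $u=(u_1,u')$ satisfies $|u+y|\le r$ for all $y\in\Sigma\cup\{e_1\}$, then $|u'|\le r-\sin2\varphi$ and $|u_1+1|\le r$. Let $\Lambda$ increase to a dense subset of $\Sigma$. By continuity of measure, some finite $\Lambda$ satisfies
$$V(U)=\operatorname{meas}(\Omega)\le3r\,\kappa_{n-1}(r-\sin2\varphi)^{n-1}.$$
Therefore
$$\Gamma_n(r)\ge\frac{\sin\varphi}{3n}\Big(\frac{r\cos\varphi}{r-\sin2\varphi}\Big)^{n-1},\qquad\text{where}\quad\log\frac{r\cos\varphi}{r-\sin2\varphi}=\frac2{r^2}+O(r^{-4}).$$
On the other hand, Lemma 2.2(iv) gives $\log\Gamma_n(r)\le2n/(r(r-1))$. We conclude that
$$\log\Gamma_n(r)=(2+o(1))\,\frac n{r^2}\qquad\text{when }r\to\infty\text{ and }\frac{r^2\log n}n\to0 .$$
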